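# Positive Entropy Suffices for Database De-Anonymization Under I.I.D. Synchronization Errors and Invertible Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for database de-anonymization under synchronization errors have required i.i.d. or Markov entries. We allow the rows to be independent samples from an arbitrary unknown distribution on strings over a fixed finite alphabet. The entries of a row are repeated i.i.d. bounded numbers of times, with any deletion probability below one. Each copy then passes through memoryless noise with an invertible transition matrix. We prove that a positive database growth rate is achievable if and only if the rows have positive inf-entropy rate. With a constant number of independently corrupted releases, any rate below the inf-entropy rate is achievable. The scheme uses no seeds and knows none of the distributions. The main step is an inequality for this channel: for every $\epsilon>0$ there is $c>0$ such that every input $X$ of large length $n$ satisfies $I(X;Y)\ge c(H(X)-\epsilon n)$. This extends the recently proved positivity of the deletion-channel information rate from uniform inputs to all inputs of positive entropy rate.

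## I. Introduction

Anonymized microdata can often be re-identified by matching it with correlated public data [1]. The information-theoretic study of such attacks [2], [3] asks how many users can be matched when each user has $n$ attributes. Time-indexed data raises a further difficulty: samples are dropped or duplicated at unknown positions.

Bakirtas and Erkip [4] found the matching capacity of a class of Markov databases when all rows share one repetition pattern and seeds are available. They also gave bounds for the case in which each row has its own pattern. In [5], [6] they showed that the distributions need not be known, provided that the entries are i.i.d., the pattern is shared, and seeds are given. Their aim was a theory of attacks that do not rely on a model of the data. That aim leads to a basic question. If nothing is assumed about the dependence within a record, can synchronization errors reduce the matching capacity to zero?

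The standard bound treats the repetition pattern as side information and subtracts its entropy. It says nothing once the pattern has more entropy than the data. For uniform i.i.d. bits and noiseless deletions, Jeong and Pernice [7] recently proved that the information rate is positive at every deletion probability below one; see also [8]. Their test uses the random fluctuations of block sums. A general source need not have such fluctuations, since any fixed collection of local statistics can be held constant over long blocks at little cost in entropy.

Trace reconstruction does not settle the question either. A few noisy copies, called traces, suffice for approximate reconstruction of random or structured strings [9], [10], and for decoding suitable codes [11]. For arbitrary strings, exact reconstruction is possible from quasipolynomially many traces [12], and it requires $n^{3/2-o(1)}$ [13]. Our reduction to a single trace needs a *sublinear* number.

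In this paper, we answer the question for every row distribution, under i.i.d. bounded repetitions and invertible memoryless noise. The capacity is positive exactly when the inf-entropy rate of the rows is positive. We know of no earlier result of this kind for general stationary ergodic rows, even without noise.

The proof shows that $n^{0.98}$ traces leave only $o(n)$ bits of uncertainty about any input. We build a hierarchy of features, each consisting of averaged pairwise products of the previous ones. Each level roughly squares the precision that is needed, but almost cubes the misalignment that can be tolerated. It loses only $o(n)$ bits about the string. After finitely many levels, the features can be estimated from a sublinear number of traces.

Several ingredients come from earlier work. Generating-function identities for traces are used in [14]–[16], and Lemma 3 is a matrix version of them. Subword counts are obtained by analytic continuation in [17], and their local averages are studied in [18]. Products of local statistics are iterated across scales in [19] for path detection and in [12] for trace reconstruction. The main new ingredient is the counting argument of Lemma 2. It permits a growth exponent larger than two, so that the gain in scale overtakes the loss in precision.

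Section II states the problem. Section III gives the results and their proofs, and Section IV concludes.

*Notation:* $[n]=\{1,\dots,n\}$, and $\log$ has base 2. We write $|\cdot|$ for a Hilbert norm, which is the Hilbert–Schmidt norm for operators, and $\|\cdot\|$ for the operator norm. $\nabla$ is the forward difference. The Bhattacharyya coefficient is $\mathrm{BC}(P,Q)=\sum_y\sqrt{P(y)Q(y)}$.

## II. Problem Formulation

We extend the model of [5]. The finite alphabet $\mathfrak X$ is fixed.

**Definition 1 (Anonymized Database).** The anonymized database $\mathbf D$ has $m_n$ independent rows $X_1,\dots,X_{m_n}$ with an arbitrary common distribution $p_n$ on $\mathfrak X^n$. Its *inf-entropy rate* is
$$\underline H=\sup\{h\ge0:\ \Pr(p_n(X_1)\le 2^{-hn})\to1\}.$$

For stationary ergodic rows, $\underline H$ is the usual entropy rate, by the Shannon–McMillan–Breiman theorem.

**Definition 2 (Trace).** A *channel* consists of a distribution $p_S$ on $\{0,\dots,s_{\max}\}$ and a transition matrix $p_{Y|X}$ on $\mathfrak X$. Given $x\in\mathfrak X^n$, draw a repetition pattern $S_1,\dots,S_n$ i.i.d. from $p_S$. Replace each $x_u$ by $S_u$ independent samples from $p_{Y|X}(\cdot|x_u)$, and concatenate the results without markers. The resulting string is a *trace* of $x$, and its distribution is $P_x$.

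**Definition 3 (Labeled Correlated Databases).** Let $\sigma_n$ be a uniform permutation of $[m_n]$, independent of $\mathbf D$. In a labeled database, row $\sigma_n(i)$ is a trace of $X_i$. The repetition patterns of the labeled rows are jointly independent of $(\mathbf D,\sigma_n)$, but they may depend on one another arbitrarily. The attacker observes $\mathbf D$ and a fixed number $\tau\ge1$ of labeled databases, generated independently given $(\mathbf D,\sigma_n)$.

The case $\tau=1$ includes both the column repetitions of [5] and the independent repetitions of [4].

**Remark 1 (Assumptions).** The following hold throughout.

- **(a)** The channel does not depend on $n$, and $p_S(0)<1$.
- **(b)** The matrix $p_{Y|X}$ is invertible. This covers the noiseless case and every binary channel whose output depends on its input.
- **(c)** The attacker knows $\mathfrak X$ and $s_{\max}$, but not $p_n$, $p_S$ or $p_{Y|X}$. There are no seeds.

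**Definition 4 (Achievable Growth Rate).** A scheme *achieves* the rate $R$ if, whenever $\frac1n\log m_n\to R$, the expected fraction of labeled users that it assigns to a wrong row of $\mathbf D$ tends to zero.

## III. De-Anonymization Algorithm and Achievability

**Theorem 1 (Main Result).** *Under Remark 1, for every $\epsilon>0$ there is $c>0$, depending only on $\epsilon$ and the channel, with the following property. For every sequence of row distributions and every $\tau$, the scheme of Section III-E achieves every rate*
$$R<\min\{\underline H-\epsilon,\ c\tau\}.$$

**Theorem 2 (Converse).** *No rate $R>\underline H$ is achievable for any $\tau$, even if all distributions are known.*

Thus one labeled database allows a positive rate if and only if $\underline H>0$. Moreover, the capacity tends to $\underline H$ as $\tau$ grows, uniformly over all row distributions. Theorem 1 rests on the following property of the channel.

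**Theorem 3 (Information in Traces).** *Under Remark 1(a)–(b), for every $\epsilon>0$ there are $c>0$ and $n_0$ such that the following hold for all $n\ge n_0$ and every random $X\in\mathfrak X^n$.*

1. *If $Y^{(1)},\dots,Y^{(N)}$ are conditionally independent traces of $X$ and $N=\lfloor n^{0.98}\rfloor$, then $H(X\mid Y^{(1)},\dots,Y^{(N)})\le\epsilon n$.*
2. *A single trace $Y$ satisfies $I(X;Y)\ge c\,(H(X)-\epsilon n)$.*

**Remark 2 (Dependent Repetitions).** Some assumption on the pattern within a row is necessary. Let $X$ consist of alternating binary blocks of length $B$ with independent uniform first bits. Delete the first or the last symbol of each block according to a fair coin. Then $\underline H=1/B$, and only a fraction $1/B$ of the entries is deleted. Yet the output is independent of $X$.

Section III-A defines the features. Section III-B shows that few strings have nearly equal features, and Section III-C estimates the features from traces. Section III-D proves Theorem 3, and Section III-E proves Theorems 1 and 2. The features are used only in the analysis, so they may depend on the channel.

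### A. Multiscale Features

Fix $h\in(0,1)$. Let $g(w)=\mathbb E[w^S]$ and $\mu=\mathbb E[S]>0$. Near 1, the function $g$ has an analytic inverse with
$$\ln g^{-1}(e^\lambda)=\lambda/\mu+O(|\lambda|^2).\tag{1}$$
Hence there is a small $\rho>0$, depending only on $p_S$, such that $g^{-1}$ is analytic on a neighborhood of $\{|z-1|\le4\rho\}$ and
$$|g^{-1}(e^{-a+\mathrm i\theta})|\le e^{-a/(2\mu)}\quad\text{if }0<a\le\rho,\ \theta^2\le\rho a.\tag{2}$$

The construction has two integer parameters. The depth $K$ is chosen large in terms of $h$ and the channel. The smoothness $\kappa$ is then chosen large in terms of $K$. Both stay fixed as $n\to\infty$, and constants in $O(\cdot)$ may depend on them. We call a quantity *negligible* if it is $O(n^{-100})$. All estimates are uniform in the input string.

For $0\le k\le K$, set
$$L_k=\big\lfloor n^{\frac59\,2.99^{\,k-K}}\big\rfloor,\qquad T_k=\lfloor L_k^{0.995}\rfloor,\qquad \omega=\lfloor L_0^{0.001}\rfloor,\qquad \ell=\big\lceil\tfrac2h\log L_0\big\rceil .$$
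Thus $L_{k+1}\sim L_k^{2.99}$ and $n\sim L_K^{1.8}$. The slack factor $\omega$ is a small positive power of $n$.

Let $\psi_k$ be the distribution of a sum of $\kappa$ independent uniform variables on $\{0,\dots,\lfloor L_k/\kappa\rfloor-1\}$. It is supported in $[0,L_k)$, and
$$\sum_s|\nabla^j\psi_k(s)|=O(L_k^{-j}),\qquad 0\le j\le\kappa.\tag{3}$$
Newton's interpolation formula therefore gives the following fact.

**(P)** If $f$ is a Hilbert-valued sequence with $|f|=O(1)$, then on any interval of at most $L_k/\omega$ integers, the function $u\mapsto\sum_s\psi_k(s)f(u+s)$ is within $O(\omega^{-\kappa})$ of a polynomial of degree less than $\kappa$. This error is negligible for large $\kappa$.

Extend $x\in\mathfrak X^n$ to $\mathbb Z$ by a blank symbol outside $\mathfrak X$. For a word $\mathbf c\in\mathfrak X^\ell$ and $\zeta\in\mathbb C$, define
$$f_0(u)(\mathbf c,\zeta)=\frac1b\sum_{u=u_1<\dots<u_\ell<u+L_0}\zeta^{\,u_\ell-u-\ell+1}\,\mathbb 1[x_{u_1}\cdots x_{u_\ell}=\mathbf c],\tag{4}$$
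where $b=(1-e^{-\rho/8})^{-\ell}$. Summing over the gaps shows that $\sum_{\mathbf c}|f_0(u)(\mathbf c,\zeta)|\le1$ for $|\zeta|\le e^{-\rho/8}$.

We regard $f_0(u)$ as a vector in a real Hilbert space $\mathcal H_0$. The squared norm is a sum over $\mathbf c$ and an average over $\zeta\in\mathcal I=[e^{-\rho/2},e^{-\rho/4}]$. We restrict to polynomials in $\zeta$ of degree less than $L_0$, so all spaces are finite-dimensional.

Now define recursively
$$a_k(u)=\sum_s\psi_k(s)f_k(u+s),\qquad A_k(u)=T_k^{-1/2}\big(a_k(u+2L_ki)\big)_{i=0}^{T_k-1},\tag{5}$$
$$f_{k+1}(u)=\operatorname{Off}\big(A_k(u)\otimes A_k(u)\big).\tag{6}$$
Here $\mathcal H_{k+1}$ is the space of operators on $\mathcal H_k^{T_k}$, and $\operatorname{Off}$ sets the $T_k$ diagonal blocks to zero.

All these vectors have norm at most one. By induction, $a_k(u)$ depends only on the entries of $x$ in $[u,u+2L_k)$, and it vanishes unless $-2L_k<u\le n$. Using primes for the features of $x'$, put
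$$d_k(x,x')^2=\frac1n\sum_{u\in\mathbb Z}|a_k(u)-a_k'(u)|^2.$$

### B. Counting Rows with Similar Features

**Lemma 1 (Finest Scale).** *There is $\beta$, depending only on $h$ and the channel, such that for large $n$ every subset of $\mathfrak X^n$ with $d_0$-diameter at most $L_0^{-\beta}$ has at most $2^{hn}$ elements.*

*Proof.* Fix $x$ in the set, and let $x'$ be another element. Consider the vector-valued polynomial
$$F(\zeta)=n^{-1/2}\big((a_0(u)-a_0'(u))(\mathbf c,\zeta)\big)_{u,\mathbf c}.$$
Its norm is at most 3 on the disc $|\zeta|\le e^{-\rho/8}$, and its mean square on $\mathcal I$ is $d_0(x,x')^2$. By Cauchy's estimate its derivative is bounded on $\mathcal I$, so $\sup_{\mathcal I}|F|\le Cd_0^{2/3}$.

Apply the two-constants theorem to the subharmonic function $\ln|F|$ on the disc slit along $\mathcal I$. This gives $|F(0)|\le Cd_0^{\eta}$, where $C,\eta>0$ depend only on $\rho$. Since $b$ is at most a fixed power of $L_0$, a large $\beta$ ensures $b|F(0)|\le L_0^{-2}$.

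At $\zeta=0$, the vector $bf_0(u)$ is the indicator of the length-$\ell$ word starting at $u$. Call $v\le n-\ell+1$ *new* if the word of $x'$ at $v$ does not start in $x$ within distance $L_0$ of $v$. Choose $s_*$ with $\psi_0(s_*)\ge1/L_0$. Each new $v$ contributes at least $L_0^{-2}$ to $nb^2|F(0)|^2$, through $u=v-s_*$. So at most $n/L_0^2$ positions are new.

Cut $x'$ into consecutive words of length $\ell$. Describe each word by a pointer into $x$, or in full if it is new. The number of descriptions is at most
$$(2L_0+2)^{n/\ell}\,|\mathfrak X|^{\ell(1+n/L_0^2)}\le2^{hn/2+o(n)}.\qquad\blacksquare$$

The next lemma is the heart of the proof. If two Gram operators of low rank are close, their ranges are close. We must also account for the diagonal blocks, which are absent from (6).

**Lemma 2 (Change of Scale).** *Let $0\le k<K$ and $\gamma\ge1/n$. Every subset of $\mathfrak X^n$ with $d_{k+1}$-diameter at most $\gamma$ can be partitioned into $2^{o(n)}$ sets with $d_k$-diameter at most $\sqrt{L_k\gamma}$.*

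*Proof.* Write $L=L_k$, $L'=L_{k+1}$, $T=T_k$ and $\psi=\psi_{k+1}$, and drop the index $k$ from $a_k$ and $A_k$. Let $r=\lceil2\kappa\omega L'/L\rceil$. Then $\sqrt r=o(L)$.

Fix $x$ in the set. We describe each other element $x'$ by $o(n)$ bits, from which a decoder who knows $x$ computes a sequence $\tilde a$ with
$$\frac1n\sum_u|a'(u)-\tilde a(u)|^2=O(\sqrt r\,\gamma).\tag{7}$$
Grouping the strings by their descriptions then proves the lemma.

*Step 1: Tiles.* Define
$$G_u=\sum_s\psi(s-u)\,A(s)\otimes A(s),\qquad \gamma_u=|\operatorname{Off}(G'_u-G_u)|.$$
We have $\sum_u\gamma_u^2\le n\gamma^2$, and hence $\sum_u\gamma_u=O(n\gamma)$.

The maximum of $\psi$ is at least $1/L'$, and $|\nabla\psi|=O(L'^{-2})$ by (3). So $\psi\ge1/(2L')$ on an interval $\mathcal J$ of length $\Theta(L')$. Choose a residue class of $u$ modulo $|\mathcal J|$ on which $\sum_u\gamma_u=O(n\gamma/L')$, and include it in the description. Then $O(n/L')$ of the tiles $u+\mathcal J$ cover $(-2L,n]$.

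Fix one tile, and let $\bar\gamma=\gamma_u+1/n$. It suffices to describe $a'$ on this tile with $o(L')$ bits and total squared error $O(L'\sqrt r\,\bar\gamma)$.

By (P), the vectors $A(s)$, $u\le s<u+L'$, lie within negligible distance of a subspace $\mathcal U$ of dimension at most $r$. The decoder knows $\mathcal U$. The vectors $A'(s)$ have a corresponding subspace $\mathcal U'$.

*Step 2: The diagonal blocks.* Let $\Delta=\bigoplus_i\Delta_i$ be the block-diagonal part of $G_u'-G_u$, so that
$$\Delta_i=\frac1T\sum_s\psi(s-u-2Li)\big(a'(s)\otimes a'(s)-a(s)\otimes a(s)\big).$$
The operator $\Delta$ is within $\bar\gamma$, in Hilbert–Schmidt norm, of an operator of rank at most $2r$. So it has at most $3r$ eigenvalues of modulus larger than $\bar\gamma/\sqrt r$. At least half of the blocks therefore have at most $6r/T$ such eigenvalues.

Choose $\kappa$ of these blocks with indices at least $T/(4\kappa)$ apart. Let $\mathcal V\subseteq\mathcal H_k$ be spanned by their eigenvectors for those eigenvalues, and let $\Pi_{\mathcal V}$ be the orthogonal projection onto it. Then $\dim\mathcal V\le6\kappa r/T$.

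Since $2LT\le L'/\omega$, fact (P) shows that $i\mapsto\Delta_i$ is a polynomial of degree less than $\kappa$, up to negligible error. Lagrange interpolation at the chosen indices has coefficients $O(1)$. Hence
$$\|(I-\Pi_{\mathcal V})\Delta_i\|=O(\bar\gamma/\sqrt r)\quad\text{for every }i.\tag{8}$$

*Step 3: Positivity.* Let $\Pi_1$ and $\Pi_2$ be the projections onto $\mathcal U$ and $\mathcal V^T$. Let $Q$ be the spectral projection of $\Pi_1+\Pi_2$ for the interval $[0,n^{-20}]$. Then $\|Q\Pi_1\|,\|Q\Pi_2\|\le n^{-10}$.

Let $E$ be the projection onto $Q\mathcal U'$. It has rank at most $r$, and $E=EQ$. Up to negligible error,
$$\sum_s\psi(s-u)|QA'(s)|^2=\operatorname{tr}(EG_u')=\operatorname{tr}(EG_u)+\operatorname{tr}(E\Delta)+\operatorname{tr}\big(E\operatorname{Off}(G_u'-G_u)\big).$$
The first term is $O(n^{-20})$. The second is at most $r\|Q\Delta\|=O(\sqrt r\,\bar\gamma)$ by (8). The third is at most $\sqrt r\,\gamma_u$ by Cauchy–Schwarz. Therefore
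$$\sum_{s\in u+\mathcal J}|QA'(s)|^2=O(L'\sqrt r\,\bar\gamma).\tag{9}$$

Put $Z(s)=\Pi_1(\Pi_1+\Pi_2)^{-1}(I-Q)A'(s)$, where the inverse is taken on the range of $I-Q$. Then
$$Z(s)\in\mathcal U,\qquad A'(s)-Z(s)-QA'(s)\in\mathcal V^T.\tag{10}$$
The linear map from $A'(s)$ to $Z(s)$ has norm at most $n^{20}$. So (P) holds for $Z$ on intervals of length $L/\omega$, with error $O(n^{-80})$.

*Step 4: Describing the part in $\mathcal U$.* Cut the tile into intervals of length $2L$ and keep every $T$th interval. For one of the $T$ choices of the first kept interval, the kept intervals carry at most a fraction $1/T$ of the sum in (9).

Each position $y$ of the tile from the first kept interval onward is uniquely of the form $s+2Li$, with $s$ kept and $0\le i<T$. At the earlier positions, we describe $a'$ exactly by revealing $O(LT)=o(L')$ entries of $x'$.

Describe $Z$ on the kept intervals by its polynomial pieces. There are $O(r/T)$ pieces, each with $O(r)$ coefficients. Using $O(\log n)$ bits per coefficient gives a piecewise polynomial $\tilde Z$ within $O(n^{-80})$ of $Z$. Set $e(s+2Li)=a'(s+2Li)-\sqrt T\,\tilde Z(s)_i$. By (9) and (10),
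$$\sum_y\operatorname{dist}(e(y),\mathcal V)^2=O(L'\sqrt r\,\bar\gamma).\tag{11}$$

*Step 5: Describing the part in $\mathcal V$.* The decoder does not know $\mathcal V$. We use the column selection theorem of Guruswami and Sinop [20]. For $j'\ge j$, every real matrix has at most $j'$ columns whose span approximates it with squared Frobenius error at most $\frac{j'+1}{j'+1-j}$ times that of the best rank-$j$ approximation.

Hence at most $2\dim\mathcal V$ of the vectors $e(y)$ span a space $\hat{\mathcal V}$ for which (11) still holds. Reveal these positions $y$ and the entries of $x'$ in each $[y,y+2L)$. This costs $O(Lr/T)$ bits and lets the decoder compute $\hat{\mathcal V}$ exactly.

Finally, describe the projection of $e$ onto $\hat{\mathcal V}$ in an orthonormal basis. Up to negligible error, it has $O(r)$ polynomial pieces with $O(r/T)$ coefficients each. All coefficients are bounded by a power of $n$.

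The decoder now knows $a'$ on the tile to the required accuracy. The number of bits is
$$O\Big(LT+\frac{Lr}T+\frac{r^2\log n}T\Big)=O\big(L'\omega^2L^{-0.005}\log n\big)=o(L').\qquad\blacksquare$$

Start with $\gamma_K=L_K^{-1.02}$ and put $\gamma_k=\sqrt{L_k\gamma_{k+1}}$. Then $\gamma_k\ge 1/n$ and $\gamma_k=L_k^{-\beta_k+o(1)}$, where
$$\beta_k-\tfrac1{0.99}=1.495\big(\beta_{k+1}-\tfrac1{0.99}\big).$$
Since $1.02>1/0.99$, a large $K$ gives $\beta_0>\beta$. Lemmas 1 and 2 then imply that
$$\text{every set of }d_K\text{-diameter at most }L_K^{-1.02}\text{ has at most }2^{hn+o(n)}\text{ elements.}\tag{12}$$

### C. Feature Estimation

We first invert the channel on exponentially weighted subsequence counts.

**Lemma 3 (Channel Inversion).** *Let $\mathbf c\in\mathfrak X^q$, let $|z_s-1|\le2\rho$ for $s\le q$, and let $z_{q+1}=1$. There are upper triangular matrices $\mathbf B_y$, $y\in\mathfrak X$, of size $q+1$ such that, for every $x$ and $Y\sim P_x$,*
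$$\mathbb E\big[(\mathbf B_{Y_1}\mathbf B_{Y_2}\cdots)_{1,q+1}\big]=\sum_{0=u_0<u_1<\dots<u_q\le n}\ \prod_{s=1}^q\mathbb 1[x_{u_s}=c_s]\,z_s^{\,u_s-u_{s-1}-1}.\tag{13}$$
*The matrices are analytic in $z$ and have diagonal entries $w_s=g^{-1}(z_s)$. For $s<s'$ they satisfy $|(\mathbf B_y)_{s,s'}|\le C_0^{s'-s}$, where $C_0$ depends only on the channel.*

*Proof.* For a letter $a$, let $\mathbf A_a$ be the bidiagonal matrix with diagonal $(z_s)$ and entries $\mathbb 1[a=c_s]$ at $(s,s+1)$. The right side of (13) is $(\mathbf A_{x_1}\cdots\mathbf A_{x_n})_{1,q+1}$. Define
$$\mathbf C_a=g^{-1}(\mathbf A_a)=\frac1{2\pi\mathrm i}\oint_{|z-1|=4\rho}g^{-1}(z)(z-\mathbf A_a)^{-1}dz.$$
The $(s,s')$ entry of the resolvent has modulus at most $(2\rho)^{-(s'-s+1)}$.

Since $p_{Y|X}$ is invertible, the equations $\sum_yp_{Y|X}(y|a)\mathbf B_y=\mathbf C_a$ have a unique solution. It has the stated diagonal and bounds. The product of the matrices $\mathbf B_y$ over the noisy copies of one letter $a$ has mean $\sum_jp_S(j)\mathbf C_a^j=g(\mathbf C_a)=\mathbf A_a$. Independence across input positions gives (13). $\blacksquare$

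In the rest of this subsection, let $L=L_K$, $d=2^K$ and $q=d\ell$. Let $t_k=2L_kT_k$ for $k<K$, let $t_K=n$, and let $M=\omega t_{K-1}$.

We write $A\lesssim B$ if $A\le L_0^{Cd}B$ for large $n$, where $C$ depends only on $h$ and the channel. This notation absorbs $C_0^q$, $|\mathfrak X|^q$, $\omega^{2d}$ and all constants independent of $n$. The loss is small, because
$$L_0^{Cd}\le L^{C(2/2.99)^K+o(1)}\le L^{0.01}\quad\text{for large }K.\tag{14}$$

Unrolling (5) and (6) gives a binary tree with $d$ leaves at level 0 and a root at level $K$. A *coordinate* of $a_K(u)$ is specified by a pair $i\ne i'$ at every internal node and a pair $(\mathbf c,\zeta)$ at every leaf. We absorb the factors $1/T_k$ into an average over the pairs $(i,i')$. The squared norm is then at most $|\mathfrak X|^q$ times an average of squared coordinates. It therefore suffices to estimate each coordinate with a uniform mean-square error.

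**Lemma 4 (Local Estimator).** *For $-2L<u\le n$ and each coordinate $\alpha$ of $a_K(u)$, there is a function $\Psi(j,y)$ of a real $j\in[0,s_{\max}n]$ and a string $y$, not depending on $x$, with the following properties.*

1. *$\Psi(j,y)$ depends only on the first $M$ symbols of $y$.*
2. *For $i=0,1,2$, we have $|\partial_j^i\Psi|\lesssim L^{-1-i}$. These quantities are negligible if $|j/\mu-u|>\omega L$.*
3. *For $Y\sim P_x$, the sum $\hat\alpha=\sum_{0\le j<|Y|}\Psi(j,Y_{j+1}Y_{j+2}\cdots)$ has mean $\alpha$, up to negligible error.*

*Proof. Step 1: Fourier representation.* Order the leaves by position. Then
$$\alpha=\mathbb E\prod_{l=1}^df_0(V_l)(\mathbf c^l,\zeta_l),\tag{15}$$
where the positions $V_l$ are obtained from $u$ as follows. Each node at level $k$ adds an independent shift with distribution $\psi_k$ to all leaves below it. The two children of a node at level $k+1$ add further shifts $2L_ki$ and $2L_ki'$. Since $i\ne i'$, we have $V_{l+1}-V_l\ge L_0$.

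Let $V_0=0$ and $\Gamma_l=V_l-V_{l-1}$. For $l\ge2$, let $k(l)$ be the level of the two siblings that separate leaves $l-1$ and $l$. Let $k(1)=K$. There are deterministic numbers $\bar\Gamma_l$, with $\bar\Gamma_1=u$, such that
$$|\bar\Gamma_l|\le t_{k(l)},\qquad|\Gamma_l-\bar\Gamma_l|\le2L_{k(l)}.\tag{16}$$

Put $\lambda_l=-1/t_{k(l)}+\mathrm i\theta_l$ and $\Phi(\theta)=\mathbb E\exp(-\sum_l\lambda_l\Gamma_l)$, so that $\Phi=O(1)$. With $v_0=0$, Fourier inversion gives
$$\Pr(V=v)=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\Phi(\theta)\,e^{\sum_l\lambda_l(v_l-v_{l-1})}\,d\theta.\tag{17}$$

To increase $\Gamma_l$ alone by one, add one to the random shift at the root of each maximal subtree contained in the leaves $l,\dots,d$. These roots have level at least $k(l)$. By (3) and the Leibniz rule, the $\kappa$th difference of the distribution of $\Gamma$ in direction $l$ has absolute sum $O(L_{k(l)}^{-\kappa})$. Summation by parts now gives
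$$\Phi(\theta)=O\big((L_{k(l)}|\theta_l|)^{-\kappa}\big).\tag{18}$$

Expand (15), using (4), as a sum over increasing sequences of $q$ positions. Remove the restriction that each word spans at most $L_0$ positions. The error is exponentially small in $L_0$, because $\zeta_l\le e^{-\rho/4}$.

Next substitute (17), and insert the cutoff $\prod_l\chi(L_{k(l)}\theta_l/\omega)$. Here $\chi$ is a fixed smooth function, equal to one on $[-1,1]$ and supported in $[-2,2]$. By (18), the error is $O(n^d\omega^{-\kappa})$, which is negligible.

For fixed $\theta$, the sum over positions equals $b^{-d}\exp(\lambda_1+\ell\sum_{l\ge2}\lambda_l)$ times a sum of the form (13). The gap before word $l$ has parameter $z=e^{\lambda_l}$. The gaps inside word $l$ have parameter $z=\zeta_le^{\lambda_{l+1}}$, where $\lambda_{d+1}=0$. On the support of the cutoff,
$$\omega\,t_{k(l)}|\lambda_l|^2=O\big(\omega^3L_{k(l)}^{-0.005}\big)=o(1).\tag{19}$$
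So (2) applies to all these parameters. Replacing the sum by the matrix product of Lemma 3 gives an estimator with negligible bias.

*Step 2: Expansion into paths.* Expand the matrix product as a sum over nondecreasing paths from state 1 to state $q+1$. A path is specified by the states it visits and its waiting time $j_s$ in each state $s\le q$. A skipped state has waiting time zero. The weight of a path is $\prod_sw_s^{j_s}$ times an analytic factor of modulus at most $C_0^q$.

Call the state for the gap before word $l$ *long*, and denote its waiting time by $j(l)$. Call the other states $s\le q$ *short*. By (2), we have $|w_s|\le e^{-1/(2\mu t_{k(l)})}$ in the $l$th long state and $|w_s|\le e^{-\rho/(8\mu)}$ in a short state.

Summing over the visited states and the short waiting times thus costs a factor $\lesssim1$. There are $O(n^d)$ choices of long waiting times. The paths with a short waiting time above $\omega$, or with some $j(l)>\omega t_{k(l)}$, have exponentially small total weight. We discard them.

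*Step 3: Localization.* Fix a remaining path and an index $l$. Factor $\exp(\mathrm i\theta_l(j(l)/\mu-\bar\Gamma_l))$ out of its integrand. Apart from the cutoff, what remains is analytic in $\theta_l$.

By (1), (16) and (19), the remaining factor is $\lesssim1$ within complex distance $1/L_{k(l)}$ of the support of the cutoff. There it also retains geometric decay in the short waiting times. By Cauchy's estimate, each derivative in $\theta_l$ costs a factor $O(L_{k(l)})$, and the same is true of the cutoff. Integrating by parts $\kappa$ times therefore gains a factor $O(\omega^{-\kappa})$ whenever
$$|j(l)/\mu-\bar\Gamma_l|>\omega L_{k(l)}.\tag{20}$$
We discard, with negligible total error, all paths that satisfy (20) for some $l\ge2$.

Let $\Psi(j,y)$ be the real part of the total contribution of the remaining paths with $j(1)=j$, where $y$ is the suffix of the trace that starts at the first jump. These paths finish within $M$ symbols of $y$. This proves properties 1 and 3.

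For $l\ge2$, there are $O(\omega L_{k(l)})$ values of $j(l)$, and $\theta_l$ ranges over an interval of length $O(\omega/L_{k(l)})$. The variable $\theta_1$ ranges over an interval of length $O(\omega/L)$. Hence $|\Psi|\lesssim1/L$.

The variable $j$ enters only through $w_1^j$, so it may be taken real. Each derivative in $j$ multiplies the integrand by $\ln w_1=O(\omega/L)$. Together with (20) for $l=1$, this proves property 2. $\blacksquare$

Averaging $\hat\alpha$ over traces is not quite accurate enough, because each trace is randomly displaced. The leading error depends only on the *average* displacement, which takes few bits to reveal.

**Lemma 5 (Feature Estimation).** *Let $K$ be large and $N=\lfloor n^{0.98}\rfloor$. From $N$ independent traces of $x$ and $o(n)$ bits of information about their repetition patterns, one can compute $\hat a$ with*
$$\mathbb E\,\frac1n\sum_u|\hat a(u)-a_K(u)|^2\le L^{-2.08}.$$

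*Proof.* For one trace, let $D_v=S_1+\dots+S_{v-1}-\mu(v-1)$. Fix a grid of spacing $L$ in $[n]$. For a given $u$, let $D$ be the value of $D_v$ at the nearest grid point.

By Hoeffding's inequality, the following hold except with probability exponentially small in a power of $n$:

- $|D_v|\le\omega\sqrt n$ for all $v$.
- $|D_v-D|\le\omega\sqrt L$ for $|v-u|\le2\omega L$.
- Every $\omega M$ consecutive input positions produce at least $M$ symbols.

All quantities below are bounded by a power of $n$, so the exceptional event contributes negligibly.

For $1\le s\le S_v$, let $y_{v,s}$ be the part of the trace that starts at the $s$th copy of $x_v$ and is produced by positions up to $v+\omega M$. For $i=0,1$, set
$$U_i=\sum_{v\in[n]:\,|v-u|\le2\omega L}\ \sum_{s=1}^{S_v}\partial_j^i\Psi\big(\mu(v-1),y_{v,s}\big).$$
Terms whose indices $v$ differ by more than $\omega M$ are independent. Since $M/L\lesssim L^{-0.33}$, Lemma 4 gives $\operatorname{Var}U_i\lesssim L^{-0.33-2i}$.

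Let $\hat\alpha'$ be defined like $\hat\alpha$, with $\partial_j\Psi$ in place of $\Psi$. The true index of $y_{v,s}$ is $j=\mu(v-1)+D_v+s-1$. Outside the exceptional event, Taylor's theorem and Lemma 4 give
$$|\hat\alpha-U_0-DU_1|\lesssim L^{-1/2}+nL^{-2}\lesssim L^{-0.2},\qquad|\hat\alpha'-U_1|\lesssim\sqrt n\,L^{-2}\lesssim L^{-1.1}.$$
With $\bar U=\mathbb E[U_1]$, it follows that
$$\operatorname{Var}(\hat\alpha-\bar UD)\lesssim L^{-0.33},\qquad\mathbb E(\hat\alpha'-\bar U)^2\lesssim L^{-2.2}.\tag{21}$$

Let $\lang\cdot\rangle$ denote the average over the first $N-1$ traces. Reveal $\langle D\rangle$ at every grid point. This takes $O((n/L)\log n)=o(n)$ bits in total. Compute $\hat\alpha'$ from the last trace, and estimate $\alpha$ by
$$\langle\hat\alpha\rangle-\hat\alpha'\langle D\rangle=\langle\hat\alpha-\bar UD\rangle+(\bar U-\hat\alpha')\langle D\rangle.$$
We have $\mathbb E[D]=0$ and $\mathbb E\langle D\rangle^2=O(n/N)$. By (21), the mean-square error is $\lesssim L^{-0.33}/N\lesssim L^{-2.094}$. Summing over coordinates and over $u$, and using (14), completes the proof. $\blacksquare$

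### D. From Many Traces to One

*Proof of Theorem 3.* We may assume $\epsilon<1$. Take $h=\epsilon/2$. By Lemma 5 and Markov's inequality, the features of $X$ are within $\frac12L_K^{-1.02}$ of $\hat a$ with probability $1-o(1)$, in the norm that defines $d_K$. By (12), at most $2^{hn+o(n)}$ strings have this property. The side information has $o(n)$ bits. So the conditional entropy given the traces is at most $hn+o(n)$, which proves part 1.

For part 2, fix a large block length $B$ and let $N=\lfloor B^{0.98}\rfloor$. Apply part 1 with $\epsilon/2$. By conditional independence of the traces, every random $\tilde X\in\mathfrak X^B$ and its trace $\tilde Y$ satisfy
$$N\,I(\tilde X;\tilde Y)\ge H(\tilde X)-\epsilon B/2.\tag{22}$$

Cut $X$ into $\lfloor n/B\rfloor$ blocks $\tilde X_i$ and a remainder, and let $\tilde Y_i$ be the output of block $i$. We have $H(\tilde Y_i|\tilde Y_{<i})\ge H(\tilde Y_i|\tilde X_{<i})$. The chain rule and (22), applied conditionally on $\tilde X_{<i}$, give
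$$I\big(X;(\tilde Y_i)_i\big)\ge\sum_iI(\tilde X_i;\tilde Y_i\mid\tilde X_{<i})\ge\frac{H(X)-B\log|\mathfrak X|-\epsilon n/2}{N}.$$
Hiding the boundaries between the outputs loses at most $(n/B)\log(s_{\max}B+1)$ bits. Because $N\le B^{0.98}$, this is at most $\epsilon n/(4N)$ for large $B$. Part 2 follows with $c=1/N$. $\blacksquare$

### E. De-Anonymization Scheme

We now convert Theorem 3 into a bound on the number of rows that can be confused with a given one.

**Lemma 6 (Few Confusable Rows).** *For every $\epsilon>0$ there is $c>0$ such that the following holds for large $n$. Let $Q$ be the distribution of a concatenation of $n$ independent strings over $\mathfrak X$, each of length at most $s_{\max}$. Then*
$$\big|\{x\in\mathfrak X^n:\ \mathrm{BC}(P_x,Q)\ge2^{-cn}\}\big|\le2^{\epsilon n}.$$

*Proof.* Call this set $\mathcal S$, and assume it is nonempty. For $x\in\mathcal S$, the distribution $W_x\propto\sqrt{P_xQ}$ satisfies
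$$D(W_x\|P_x)+D(W_x\|Q)=-2\log\mathrm{BC}(P_x,Q)\le2cn.$$

Marton's inequality [21] states that a distribution at divergence $D$ bits from a product distribution on $n$ coordinates can be coupled to it with expected Hamming distance at most $\sqrt{nD\ln2/2}$. Lift $W_x$ to $n$-tuples of strings, using the conditional distribution of the segmentation under $P_x$. This preserves the divergence. Do the same for $Q$, and compose the two resulting couplings. We obtain $Y\sim P_x$ and $Y'\sim Q$ that differ by at most $4s_{\max}n\sqrt c$ insertions and deletions on average.

Let $X$ be uniform on $\mathcal S$, and use this coupling given $X$. Then $Y'$ is independent of $X$, so $I(X;Y)\le H(Y|Y')$. An edit script from $Y'$ to $Y$ has at most $2s_{\max}n$ instructions, of which $O(n\sqrt c)$ on average are not copies. Thus $H(Y|Y')=O(n\sqrt c\log(1/c))$.

On the other hand, Theorem 3 gives $I(X;Y)\ge c'(\log|\mathcal S|-\epsilon n/2)$, with $c'>0$ independent of $c$. Taking $c$ small proves the lemma. $\blacksquare$

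The scheme is a generalized likelihood rule, as in universal decoding [22].

1. Let $\Theta_n$ be the set of all channels whose probabilities are multiples of $1/n^2$. Its size is polynomial in $n$.
2. For a labeled user with rows $Y^{(1)},\dots,Y^{(\tau)}$, give row $i$ of $\mathbf D$ the score
$$\max_{\vartheta\in\Theta_n}\prod_{j=1}^\tau P^\vartheta_{X_i}(Y^{(j)}).$$
3. Assign the user to a row of highest score.

Each likelihood can be computed by dynamic programming, so the total time is $m_n^2\operatorname{poly}(n)$.

*Proof of Theorem 1.* For large $n$, some channel in $\Theta_n$ has every probability at least $1-1/n$ times its true value. So the score of the correct row $X$ is at least a fixed positive multiple of its true likelihood.

Let $X'$ be another row, and let $\vartheta\in\Theta_n$. Apply Markov's inequality to the square root of the likelihood ratio. Given $X$ and $X'$, the likelihood of $(X',\vartheta)$ reaches the score of $X$ with probability $O(\mathrm{BC}(P_X,P^\vartheta_{X'})^\tau)$.

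With probability $1-o(1)$, we have $p_n(X)\le2^{-(\underline H-\epsilon/2)n}$. Apply Lemma 6 with $\epsilon/2$ and $Q=P^\vartheta_{X'}$. Since $X$ and $X'$ are independent, the probability that this bound on $p_n(X)$ holds and $\mathrm{BC}(P_X,P_{X'}^\vartheta)\ge2^{-cn}$ is at most $2^{-(\underline H-\epsilon)n}$. A union bound over $X'$ and $\vartheta$ gives
$$\Pr(\text{error})\le o(1)+m_n|\Theta_n|\cdot O\big(2^{-(\underline H-\epsilon)n}+2^{-c\tau n}\big).$$
This vanishes for $R<\min\{\underline H-\epsilon,c\tau\}$. Only the traces of one user were used, so dependence among the patterns of different users is irrelevant. $\blacksquare$

*Proof of Theorem 2.* Choose $h'$ with $\underline H<h'<R$. Along a subsequence, a user's row $X$ satisfies $p_n(X)>2^{-h'n}$ with probability bounded away from zero. On this event, the number of rows of $\mathbf D$ equal to $X$ tends to infinity in probability. Given all the databases, equal rows are equally likely to belong to the user. Hence the error probability does not vanish. $\blacksquare$

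Lemma 6 also has a consequence for individual strings.

**Corollary 1 (Reconstruction with Short Advice).** *For a known channel satisfying Remark 1(a)–(b) and every $\epsilon>0$, there are a constant $\tau$ and maps $\varphi_n:\mathfrak X^n\to\{0,1\}^{\lceil\epsilon n\rceil}$ with the following property. For large $n$, every $x\in\mathfrak X^n$ can be recovered exactly from $\varphi_n(x)$ and $\tau$ independent traces, with error probability at most $2^{-n}$.*

*Proof.* Join $x$ and $x'$ when $\mathrm{BC}(P_x,P_{x'})\ge2^{-cn}$. By Lemma 6, all degrees are less than $2^{\epsilon n}$, so we may take $\varphi_n$ to be a proper coloring. Maximum likelihood decoding within a color class errs with probability at most $|\mathfrak X|^n2^{-c\tau n}$. Take $\tau\ge(1+\log|\mathfrak X|)/c$. $\blacksquare$

## IV. Conclusion

We have studied de-anonymization under i.i.d. bounded repetitions and invertible memoryless noise, with no model for the dependence within a row. Whenever the rows have positive inf-entropy rate, exponentially many users can be matched without seeds or knowledge of the distributions. A constant number of independent releases brings the capacity arbitrarily close to that of uncorrupted data. Both conclusions follow from the fact that a single trace retains a linear amount of information about any input of linear entropy.

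The results are asymptotic, and the constant $c$ produced by the proof is very small. Its true dependence on $\epsilon$ and the extension to singular noise matrices are not determined here. Our argument also bounds only the number of confusable strings. It does not show that they are close in edit distance.

## References

[1] A. Narayanan and V. Shmatikov, "Robust de-anonymization of large sparse datasets," *IEEE Symp. Security and Privacy*, 2008.

[2] D. Cullina, P. Mittal, and N. Kiyavash, "Fundamental limits of database alignment," *ISIT*, 2018.

[3] F. Shirani, S. Garg, and E. Erkip, "A concentration of measure approach to database de-anonymization," *ISIT*, 2019.

[4] S. Bakirtas and E. Erkip, "Database matching under noisy synchronization errors," arXiv:2301.06796.

[5] S. Bakirtas and E. Erkip, "Distribution-agnostic database de-anonymization under synchronization errors," arXiv:2309.14484.

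[6] S. Bakirtas and E. Erkip, "Distribution-agnostic database de-anonymization under obfuscation and synchronization errors," arXiv:2404.01366.

[7] R. Jeong and F. Pernice, "The random subsequence model and uniform codes for the deletion channel," arXiv:2604.07234.

[8] "Cubic information rates for i.i.d. inputs at high deletion probabilities," arXiv:2612.17815.

[9] Z. Chase and Y. Peres, "Approximate trace reconstruction of random strings from a constant number of traces," preprint, 2021.

[10] S. Davies, M. Z. Rácz, C. Rashtchian, and B. G. Schiffer, "Approximate trace reconstruction," preprint, 2020.

[11] J. Brakensiek, R. Li, and B. Spang, "Coded trace reconstruction in a constant number of traces," *FOCS*, 2020.

[12] A. Burudgunte, P. Valiant, and H. Wang, "Quasipolynomial trace reconstruction," preprint, 2026.

[13] Z. Chase, "New lower bounds for trace reconstruction," *Ann. Inst. H. Poincaré Probab. Statist.*, 2021.

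[14] A. De, R. O'Donnell, and R. A. Servedio, "Optimal mean-based algorithms for trace reconstruction," *STOC*, 2017.

[15] F. Nazarov and Y. Peres, "Trace reconstruction with $\exp(O(n^{1/3}))$ samples," *STOC*, 2017.

[16] Z. Chase, "Separating words and trace reconstruction," *STOC*, 2021.

[17] X. Chen, A. De, C. H. Lee, R. A. Servedio, and S. Sinha, "Polynomial-time trace reconstruction in the smoothed complexity model," *SODA*, 2021.

[18] K. Mazooji and I. Shomorony, "Substring density estimation from traces," *ISIT*, 2023.

[19] S. Chatterjee and O. Zeitouni, "Thresholds for detecting an anomalous path from noisy environments," arXiv:1704.05991.

[20] V. Guruswami and A. K. Sinop, "Optimal column-based low-rank matrix reconstruction," *SODA*, 2012.

[21] K. Marton, "Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration," *Ann. Probab.*, 1996.

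[22] M. Feder and A. Lapidoth, "Universal decoding for channels with memory," *IEEE Trans. Inf. Theory*, 1998.
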